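# Can Final Answers Teach a Slightly Perturbed Automaton?

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state computation can hide all of its steps behind its final answer. Learning such computations from uniformly random labeled words is hard in the worst case. It was only recently shown to be possible for an automaton whose whole table is random. We show that a little randomness is enough. Take any read-once branching program of width $n$ and length $L$, with a fixed alphabet and a known reading order, and redraw each transition with probability $\eta$. With probability $1-\delta$, the result is learnable to error $\varepsilon$ in time $(nL/\varepsilon\delta)^{O(1/\eta)}$, for every labeling of its final states. The exponent is optimal for statistical-query algorithms. The same learner handles any ordinary automaton whose single table is perturbed once, provided that its alphabet has at least logarithmic size. For polylogarithmic alphabets it takes time $n^{O(\log\log n)}$. The proof shows that the transfer matrix of two runs on a common word is nearly of rank one. As a result, one faint trace of an early letter makes every function of the hidden state weakly predictable.

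## 1 Introduction

Many sequential tasks are supervised only through their outcomes. For finite-state computations, this restriction is severe. Automata can be learned with membership and equivalence queries (Angluin, 1987). With only uniformly random words and their final labels, they are hard under cryptographic assumptions (Daniely and Vardi, 2021) and for statistical queries (Giapitzakis et al., 2025).

Angluin et al. (2010) and Fish and Reyzin (2017) asked whether *random* automata are easier, and Cheng (2026) recently gave a polynomial-time learner for them. A random automaton, however, has no designed structure. It does not count, track a permutation or follow a rule. We ask the smoothed question: does an arbitrary computation become learnable once a small fraction of its transitions is redrawn?

The difficulty is that a perturbed computation can keep a long memory. Suppose the original transitions are permutations of $n$ states and redrawn targets are uniform. Two runs then merge with probability at most $2\eta/n$ per step, so the answer typically depends on the last $\Omega(n/\eta)$ letters. A polynomial-time learner can enumerate only logarithmically many.

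**What a short window reveals.** Yang and Li (2026) study terminal rewards under which differences between mechanisms cancel along a word. They express endpoint agreement through powers of a transfer matrix and extract structure from its being nearly of rank one. They resolve the remaining ambiguity with source observations of single transitions.

A similar structure appears here for two runs of one mechanism. Perturbation brings their transfer matrix close to rank one, and the redrawn transitions let early letters leave a trace. Every function of the hidden state is then weakly predictable from the last few letters.

**From weak prediction to the whole computation.** The learner works backward from the answer. At each position it keeps a low-dimensional space of functions of the remaining letters. Weak predictability identifies the directions that can be discarded, and the losses add up without amplification.

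**Contributions.**

- A visibility theorem for every perturbed branching program (Theorem 4.1).
- A polynomial-time learner for these programs, and a quasi-polynomial guarantee for perturbed automata over alphabets of at least logarithmic size (Theorem 4.2).
- A statistical-query lower bound matching the exponent $1/\eta$ (Theorem 4.3).

## 2 Related Work

Earlier results differ in what the learner observes, in what is random, and in which conditioning properties are assumed.

### 2.1 Information supplied by labels and queries

**Final labels.** Ergün et al. (1995) learn width-two read-once branching programs and show that width three is as hard as DNF in the distribution-free model. Parities already defeat statistical queries under the uniform distribution (Blum et al., 1994). Giapitzakis et al. (2025) prove statistical-query hardness even when the final state is revealed.

**Richer observations.** Efficient learners exist with chosen queries (Angluin, 1987). They also exist for randomly labeled automata observed along a walk (Freund et al., 1997), and for random automata whose final state is revealed (Angluin and Chen, 2015). Our learner sees one possibly noisy label per random word.

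### 2.2 Random and smoothed targets

**Random automata.** The closest result is that of Cheng (2026), which treats a fully random table used at every step. Fish and Reyzin (2017) had proposed studying two runs on a common word, and Cheng's analysis also follows pairs of runs.

Our theorem lets an adversary fix all but an arbitrarily small constant fraction of the transitions. The adversary may also use a new table at every step and choose the labels after seeing the perturbation. We do not know of an earlier polynomial-time learner even for fully random branching programs of polynomial width. Our theorem does not include Cheng's case of one table over a constant alphabet.

**Other perturbations.** Smoothed analysis is due to Spielman and Teng (2004). Kalai et al. (2009) perturb the input distribution to learn decision trees and DNF. Bhaskara et al. (2019) perturb real parameters of hidden Markov models. Our perturbation is discrete, and its outcome is again a deterministic program.

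### 2.3 Spectral methods

Spectral learners such as that of Hsu et al. (2012) require short observations to determine the hidden state with good conditioning. Our backward sweep is a form of the tensor-train SVD (Oseledets, 2011), using local sketches as in Hur et al. (2023). The new step is proving the conditioning property that it needs. Exterior powers are a classical way to compare directions in random matrix products (Bougerol and Lacroix, 1985). Our anti-concentration argument is of Littlewood–Offord type.

## 3 Framework and Preliminaries

**Programs and labels.** Let $\Sigma$ have $k\ge2$ letters, and let $n\ge2$. A program consists of a start state $q_0\in[n]$ and maps $A_{t,a}:[n]\to[n]$ for $t\le L$ and $a\in\Sigma$. On input $x\in\Sigma^L$, it computes $q_t=A_{t,x_t}(q_{t-1})$.

The program has *period* $P$ if $A_{t+P,a}=A_{t,a}$. Period $L$ gives a general read-once branching program, and period one gives an ordinary automaton.

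An example is a uniform word $x$ with a label $y\in[-1,1]$ satisfying
$$\mathbb E[y\mid x]=F(x):=f(q_L).$$
The *readout* $f:[n]\to[-1,1]$ is arbitrary.

**Perturbation and choice order.** An adversary first chooses the $Pk$ *base maps* and, for each, a target distribution $\nu$ on $[n]$. Every entry of every map is then independently redrawn from its $\nu$ with probability $\eta\in(0,1]$. This happens once, so all examples come from the same program. The readout is chosen last. The learner knows neither the base maps nor the target distributions.

**Visibility.** Let $z_t$ denote the last $\min\{w,t\}$ letters of $x_1\cdots x_t$. A program is *$(w,K,\theta)$-visible* if, for all $0\le t\le L$ and all $h:[n]\to[-1,1]$,
$$\mathbb E\,h(q_t)^2\le K\,\mathbb E\big[\mathbb E[h(q_t)\mid z_t]^2\big]+\theta. \tag{1}$$

**Conventions.** Maps are identified with their zero-one matrices, and $A_u$ is the composite map along a word $u$. Distributions are row vectors. Thus $mA$ is the image of $m$, and $mh$ is the mean of $h$ under $m$. The letters $c$ and $C$ denote positive absolute constants. Time counts real arithmetic operations.

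## 4 Visibility and a finite learning path

### 4.1 What the last letters reveal

**Theorem 4.1** (Visibility of the hidden state; informal version of Theorem B.1). *Let $w$ be of order $\eta^{-1}\log(nL/\theta\delta)$. Suppose that $P\ge\min\{w,L\}$ or $k\ge64w$. With probability at least $1-\delta$, the perturbed program is $(w,K,\theta)$-visible, where $K=(nL/\theta\delta)^{O(1)}$.*

**A two-state example.** Let the base program add each input bit to its state modulo two. A window that omits the first bit says nothing about the state. Now change one entry at step $i$, so that letter 1 sends both states to state 1. Whenever $x_i=1$, the letters from $i$ onward determine the state.

In a wide program, a changed entry moves only about $1/n$ of the probability. The theorem says that these faint signals reach every function $h$, including one chosen to cancel them.

**Why one signal is enough.** Write the window as $uv$. Let $V_0$ and $V_1$ be the mean conditional variances of $h$ given $v$ and given $uv$. Let $Z_0$ and $Z_1$ be half the probabilities that two conditionally independent states differ, under the same two conditionings.

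All four numbers are bilinear forms in one matrix, which describes two runs that have not merged. If this matrix has rank one, then $V_1/V_0=Z_1/Z_0$. The right side does not involve $h$. So if $u$ reveals anything about the state, it removes the same fraction of the variance of every $h$.

### 4.2 A complete learner

**Theorem 4.2** (Learning from final labels; informal version of Theorem C.1). *Let $w$ be of order $\eta^{-1}\log(knL/\varepsilon\delta)$, and suppose that $P\ge\min\{w,L\}$ or $k\ge64w$. With probability at least $1-\delta$ over the perturbation, every readout is learnable to mean squared error $\varepsilon$ in time $k^{O(w)}$.*

**Reading the theorem.** For branching programs over a fixed alphabet, the time is $(nL/\varepsilon\delta)^{O(1/\eta)}$. For ordinary automata, take $\eta$ constant and $L,1/\varepsilon,1/\delta$ polynomial in $n$. Every polylogarithmic alphabet with $k\ge64w$ then gives time $n^{O(\log\log n)}$.

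For a Boolean readout, the sign of the hypothesis has classification error at most $\varepsilon$. Random label flips at a constant rate below one half only rescale $f$, so they are covered as well.

### 4.3 The cost of a small perturbation

**Theorem 4.3** (Optimality of the exponent; informal version of Theorem D.1). *Already for width two and a binary alphabet, statistical-query learning of perturbed branching programs costs $(1/\delta)^{\Omega(1/\eta)}$.*

Our learner can be run with statistical queries. For $\delta\le\eta$, its cost on these instances is $(1/\delta)^{O(1/\eta)}$.

## 5 Discussion

**Where intermediate observations are needed.** Yang and Li (2026) show that source observations can supply information that is missing from training rewards. Their training and test words have disjoint supports. Here the two distributions agree, so the obstacle is computational. For branching programs, any constant rate of perturbation removes it.

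**What remains open.** We do not settle the case of a single arbitrary table over a constant alphabet. There, a closed set of $m$ states survives unchanged with probability at least $(1-\eta)^{km}$. A learner polynomial in $1/\delta$ would therefore learn worst-case $m$-state automata in time $2^{O(m)}\mathrm{poly}(L)$, whereas exhaustive search considers $m^{\Theta(m)}$ automata.

Our hypothesis is a product of $n\times n$ real matrices. Proper learning and an unknown reading order are not addressed.

## 6 Conclusion

Redrawing a small constant fraction of the transitions makes any read-once branching program learnable in polynomial time from final answers. The perturbation lets early letters influence the law of the state. It also makes the two-run transfer matrix nearly of rank one, which spreads that influence to every function of the state.

## References

- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
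- D. Angluin and D. Chen. Learning a random DFA from uniform strings and state information. *ALT*, 2015.
- D. Angluin, D. Eisenstat, L. Kontorovich and L. Reyzin. Lower bounds on learning random structures with statistical queries. *ALT*, 2010.
- A. Bhaskara, A. Chen, A. Perreault and A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- P. Bougerol and J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.
- Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- F. Ergün, S. R. Kumar and R. Rubinfeld. On learning bounded-width branching programs. *COLT*, 1995.
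- B. Fish and L. Reyzin. Open problem: Meeting times for learning random automata. *COLT*, 2017.
- Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 1997.
- G. Giapitzakis, K. Fountoulakis, E. Nichani and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.
- D. Hsu, S. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
- Y. Hur, J. Hoskins, M. Lindsey, E. M. Stoudenmire and Y. Khoo. Generative modeling via tensor train sketching. *Applied and Computational Harmonic Analysis*, 2023.
- A. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.
- I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 2011.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.
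- C. Yang and X. Li. What pretraining and midtraining make learnable from rewards? arXiv preprint, September 2026.

# Appendix

## A Reading map

| Question | Complete statement and proof |
|---|---|
| Why is the two-run matrix nearly of rank one? | Lemmas B.2 and B.3 |
| Why does an early letter leave a trace? | Lemma B.4 |
| Why is every function of the state visible? | Proposition B.5 and Theorem B.1 |
| How does visibility give a learner? | Theorem C.1 |
| Why is the exponent $1/\eta$ necessary? | Theorem D.1 |

## B Visibility of a perturbed computation

**Theorem B.1** (Visibility of the hidden state). *There is an absolute constant $C$ with the following property. Let $\theta,\delta\in(0,1/2)$ and $w\ge C\eta^{-1}\log(nL/\theta\delta)$. Suppose that $P\ge\min\{w,L\}$ or $k\ge64w$. With probability at least $1-\delta$, the perturbed program is $(w,K,\theta)$-visible with $K=(nL/\theta\delta)^C$.*

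Until Section B.4, we consider *independent binary layers*. Each layer has two maps, and all maps are perturbed independently.

We may assume $\eta=1/b$ for an integer $b\ge2$. Indeed, take $b=\max\{2,\lceil1/\eta\rceil\}$. A perturbation of rate $\eta$ is a preliminary perturbation followed by one of rate $1/b$, and we condition on the preliminary one. We use
$$(1-1/b)^b\ge1/4,\qquad (1-1/b)^{b-1}\ge1/e.$$

### B.1 Two runs on a common word

A *pair* is a two-element subset of $[n]$. For a map $A$, let $A^{[2]}$ be the zero-one matrix on pairs that sends $\{s,s'\}$ to $\{A(s),A(s')\}$. Its row is zero when the two images coincide. This construction respects composition.

A vector $d$ indexed by ordered couples of pairs is *antisymmetric* if $d(p,p')=-d(p',p)$. Put
$$d_{pp'}=e_p\otimes e_{p'}-e_{p'}\otimes e_p.$$

**Lemma B.2** (Contraction in one block). *Let $A$ be a composition of $2b$ independently perturbed maps, and let $N=\mathbb E[A^{[2]}\otimes A^{[2]}]$. Then $\|dN\|_1\le(1-c)\|d\|_1$ for every antisymmetric $d$.*

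*Proof.* It suffices to treat $d=d_{pp'}$ with $p\ne p'$. Write $N=N_1N_2$, where each factor corresponds to $b$ maps. Both factors are substochastic and preserve antisymmetry. Put $S=p\cup p'$.

*Step 1: the base runs from $S$ stay distinct throughout a half.* Let $\lambda$ be the law of the images of $(p,p')$ under that half, restricted to the event that neither pair collapses. The image of $d$ is $\lambda$ minus its transpose. Its norm is at most $2(1-c)$ in either of two situations:

- $\lambda$ has mass at most $1-c$;
- $\lambda$ dominates a symmetric measure of mass at least $c$.

Start an independent walker at each state of $S$. At each step, a walker jumps to a draw from the current target distribution with probability $1/b$. Otherwise it follows the base map. Runs at distinct states read independent entries. We can therefore couple the actual runs to the walkers until two walkers first meet.

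Each walker jumps exactly once with probability at least $1/e$. Given this event, its endpoint has a law $\rho$ that does not depend on where it started.

Suppose first that $\rho$ has an atom of mass at least $1/100$. The two walkers from $p$ then meet with probability at least $(100e)^{-2}$. Coupling these two alone shows that $p$ collapses with at least this probability. This is the first situation.

Suppose instead that all atoms are smaller. Consider the event that every walker jumps exactly once, and that the endpoints are distinct and avoid the base endpoints of $S$. Its probability is at least
$$e^{-4}\Big(1-\frac{6}{100}-\frac{16}{100}\Big).$$
On this event no two walkers ever meet:

- Two that have not jumped follow distinct base runs.
- Two that meet after both have jumped would share an endpoint.
- One that has jumped and meets one that has not would finish at a base endpoint.

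The actual endpoints thus equal the walkers' endpoints. Their law on this event is invariant under permutations of $S$, and some permutation of $S$ exchanges $p$ with $p'$. This is the second situation.

*Step 2: the general case.* If Step 1 applies to the first half, we are done. Otherwise, note that with some probability $\zeta\ge4^{-4}$, no entry on the base runs from $S$ is redrawn in that half. Hence
$$dN_1=\zeta d'+r,\qquad \|r\|_1\le2(1-\zeta),$$
where $d'$ is the image of $d$ under the base maps.

Either $d'=0$, or it has the same form as $d$ and involves only three states. In the latter case, if their base runs stay distinct in the second half, Step 1 contracts $d'$. If they do not, the base image of $d'$ is zero, because two states form only one pair. Repeating the displayed decomposition then gives $\|d'N_2\|_1\le2(1-4^{-4})$. Every case yields an absolute contraction. ∎

Divide $2bR$ layers into $R$ *blocks* of length $2b$. Fix $\omega=(\alpha_1,\ldots,\alpha_R)$ with $\alpha_j\in\{0,1\}^{2b}$. Write $v\sim\omega$ when the blocks of $v$ are independent and block $j$ is equally likely to be $\alpha_j$ or its bitwise complement $\bar\alpha_j$. If $\omega$ is uniform, so is $v$.

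**Lemma B.3** (Small minors and forgetting). *Put $M=\mathbb E_{v\sim\omega}A_v^{[2]}$ and $H=\mathbb E_{v\sim\omega}A_v$. For all pairs $p,p'$ and states $s,s'$,*
$$\mathbb E\|d_{pp'}(M\otimes M)\|_2^2\le4e^{-cR},\qquad \mathbb E\|(e_s-e_{s'})H\|_2^2\le4e^{-cR}.$$

*Proof.* We have $M=M_1\cdots M_R$ with independent factors
$$M_j=\tfrac12\big(A_{\alpha_j}^{[2]}+A_{\bar\alpha_j}^{[2]}\big).$$
The two summands are independent, since they use different letters in every layer.

Let $d_0=d_{pp'}$, $d_j=d_{j-1}(M_j\otimes M_j)$ and $X_j=\mathbb E[d_j\otimes d_j]$. Then
$$X_j=X_{j-1}\,\mathbb E[M_j^{\otimes4}].$$
Expanding the four factors writes this operator as an average of sixteen substochastic matrices. By independence, the term for $(\alpha_j,\alpha_j,\bar\alpha_j,\bar\alpha_j)$ is $N\otimes N'$, with both factors as in Lemma B.2.

For each value of its last two indices, $X_{j-1}$ is antisymmetric in its first two. So this term contracts its $\ell_1$ norm by $1-c$. It follows that $\|X_R\|_1\le4(1-c/16)^R$. Finally, $\mathbb E\|d_R\|_2^2$ is a sum of entries of $X_R$.

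For the second bound, use two tensor factors and vectors of sum zero. The expectation of one perturbed map contracts such vectors in $\ell_1$ by $1-1/b$. Hence $\mathbb EA_{\alpha_j}$ contracts them by $1/2$. One of the four terms is $\mathbb EA_{\alpha_j}\otimes\mathbb EA_{\bar\alpha_j}$, which gives a factor $7/8$ per block. ∎

### B.2 The influence of an early letter

Let $u^{(i)}$ be the word $u$ with its $i$th bit flipped.

**Lemma B.4** (A letter moves the state distribution). *Fix an initial distribution $\mu$, a word $u$ of length $T$, a following word $v$, and $\beta\in(0,1)$. Write $m_{uv}=\mu A_{uv}$ and $\tau=\beta/(8n^2)$. Call $(u,v)$ stuck if*
$$1-\|m_{uv}\|_2^2\ge\beta\quad\text{and}\quad \|m_{u^{(i)}v}-m_{uv}\|_\infty\le\tau\ \text{ for all }i\le T.$$
*Then $(u,v)$ is stuck with probability at most $e^{-\eta T/4}$.*

*Proof.* Condition on all the maps along $uv$, and assume that the first inequality holds. Let $s_*$ be a most likely state under $m_{uv}$, and let $a$ be its mass. With $\gamma=\beta/(2n)$, we have $\gamma\le a\le1-\gamma$.

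Let $m_{i-1}$ be the distribution just before layer $i$ along $u$. Let $E_i$ be the set of states just after layer $i$ that the rest of $uv$ sends to $s_*$. Then
$$X_i:=m_{u^{(i)}v}(s_*)=\sum_s m_{i-1}(s)\,\mathbf 1\{A_{i,1-u_i}(s)\in E_i\}.$$
All these indicators are conditionally independent. It suffices to prove that $\Pr(|X_i-a|\le\tau)\le1-\eta/4$ for each $i$.

If necessary, replace $(E_i,X_i,a)$ by $(E_i^c,1-X_i,1-a)$, so that the target distribution gives $E_i$ mass at most $1/2$. Each indicator then vanishes with probability at least $\eta/2$.

Call $s$ *heavy* if $m_{i-1}(s)>2\tau$. The other states contribute at most $2n\tau=\gamma/2<a-\tau$. So $|X_i-a|\le\tau$ requires some heavy indicator to equal one. If that event has probability less than $1/2$, we are done.

Otherwise, order the heavy states. Let $G_j$ be the event that one of the first $j$ indicators equals one, and take the least $j$ with $\Pr(G_j)\ge1/2$. Then $\Pr(G_j^c)\ge\eta/4$.

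Given the remaining indicators, every value of $X_i$ on $G_j$ exceeds its value on $G_j^c$ by more than $2\tau$. The interval $[a-\tau,a+\tau]$ is therefore missed throughout one of these two events. ∎

### B.3 From one signal to every function

**Proposition B.5** (Visibility for all initial distributions). *Let $\theta\in(0,1/2)$. There are $w_0=O(\eta^{-1}\log(n/\theta\eta))$ and $K=(n/\theta\eta)^{O(1)}$ with the following property. For $w_0$ independent binary layers, with probability at least $1-\theta$,*
$$\mathbb E_z[\mu A_z(h^2)]\le K\,\mathbb E_z[(\mu A_zh)^2]+\theta \tag{2}$$
*simultaneously for all distributions $\mu$ and all $h:[n]\to[-1,1]$. Here $z$ is uniform in $\{0,1\}^{w_0}$.*

*Proof.* Set
$$\beta=\frac\theta6,\quad \tau=\frac{\beta}{8n^2},\quad T=\Big\lceil Cb\log\frac1\beta\Big\rceil,\quad \kappa=\frac{\beta\tau^2}{16T},\quad K=1+\frac1\kappa,$$
and $R=\lceil C'\log(nb/\beta)\rceil$. The absolute constants $C$ and then $C'$ are taken large enough.

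The window consists of $R$ blocks, then $T$ layers, then another $R$ blocks. For now, fix block words $\omega'$ for the first part and $\omega$ for the last.

*The starting distribution.* Let $H$ be the matrix of Lemma B.3 for the first part, and put $\mu_*=e_1H$. This vector is independent of the later layers. Every distribution $\mu$ satisfies
$$\|\mu H-\mu_*\|_1\le\xi:=\max_s\|(e_s-e_1)H\|_1.$$
Lemma B.3 gives $\mathbb E\xi\le2n^2e^{-cR/2}$.

*Four bilinear forms.* Let $u\in\{0,1\}^T$ be uniform and let $v\sim\omega$. Write
$$m_u=\mu_*A_u,\qquad \bar m=\mathbb E_um_u,\qquad m_{uv}=m_uA_v.$$
On pairs $p=\{s,s'\}$, define
$$o_0(p)=\bar m(s)\bar m(s'),\quad o_1(p)=\mathbb E_u[m_u(s)m_u(s')],\quad g(p)=(h(s)-h(s'))^2.$$
Let $M$ be the matrix of Lemma B.3 for the last part. Put $V_i=o_iMg$ and $Z_i=o_iM\mathbf 1$. The pairwise formula for a variance gives
$$V_0=\mathbb E_v\operatorname{Var}_{\bar mA_v}(h),\qquad V_1=\mathbb E_{u,v}\operatorname{Var}_{m_{uv}}(h).$$
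With $Y=\mathbb E_{u,v}(m_{uv}h)^2$, we obtain
$$\mathbb E_{u,v}[m_{uv}(h^2)]=Y+V_1,\qquad 0\le V_0-V_1\le Y. \tag{3}$$
In the same way,
$$2Z_1=\mathbb E_{u,v}\big[1-\|m_{uv}\|_2^2\big],\qquad 2(Z_0-Z_1)=\mathbb E_{u,v}\|m_{uv}-\bar mA_v\|_2^2. \tag{4}$$

Let $\Delta_{pp'}=d_{pp'}(M\otimes M)$. Its entries are the $2\times2$ minors of $M$ in rows $p$ and $p'$. Expanding gives
$$V_1Z_0-V_0Z_1=\sum_{p,p'}o_1(p)o_0(p')\sum_{r,r'}\Delta_{pp'}(r,r')\,g(r).$$
Since $0\le g\le4$, the absolute value is at most
$$D:=4\sum_{p,p'}o_1(p)o_0(p')\|\Delta_{pp'}\|_1,$$
which does not depend on $h$. The vectors $o_i$ have mass at most $1/2$ and are independent of $M$. Lemma B.3 and Cauchy–Schwarz give $\mathbb ED\le n^2e^{-cR/2}$.

*The good event.* Let $\sigma$ be the fraction of $(u,v)$ that are stuck for the initial distribution $\mu_*$. Lemma B.4 gives $\mathbb E\sigma\le e^{-T/(4b)}$. By Markov's inequality and the choice of $T$ and $R$, the bounds
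$$\sigma\le\beta/2,\qquad D\le\beta\kappa,\qquad \xi\le\beta/(3K) \tag{5}$$
all hold except with probability $\beta\theta$.

Assume (5). We claim that every $h$ satisfies
$$V_1\le Y/\kappa+4\beta. \tag{6}$$
If $Z_1\le\beta$, this follows from $V_1\le4Z_1$.

If $Z_1>\beta$, then by (4), at least a $\beta$ fraction of $(u,v)$ satisfy $1-\|m_{uv}\|_2^2\ge\beta$. At least a $\beta/2$ fraction satisfy this and are not stuck. Therefore
$$\frac{\beta\tau^2}{2}\le\sum_{i=1}^T\mathbb E_{u,v}\|m_{u^{(i)}v}-m_{uv}\|_2^2\le8T(Z_0-Z_1).$$
The second inequality compares both vectors with $\bar mA_v$ and uses (4). Thus $Z_0-Z_1\ge\kappa$. By (3),
$$\kappa V_1\le V_0(Z_0-Z_1)=(V_0-V_1)Z_0+(V_1Z_0-V_0Z_1)\le Y+D.$$
This proves (6).

*Removing the conditioning.* Equations (3) and (6) give
$$\mathbb E_{u,v}[\mu_*A_{uv}(h^2)]\le K\,\mathbb E_{u,v}[(\mu_*A_{uv}h)^2]+4\beta.$$
Replacing $\mu_*$ by $\mu H$ adds at most $(2K+1)\xi\le\beta$ to the error. By Jensen's inequality, revealing the letters of the first part can only increase the mean square on the right. So (2) holds with error $5\beta$, conditional on any $(\omega',\omega)$ that satisfies (5).

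Now draw $(\omega',\omega)$ uniformly, which makes the whole word uniform. With probability at least $1-\theta$ over the perturbation, at most a $\beta$ fraction of these choices violate (5). They contribute at most $\beta$ to the left side of (2). The total error is $6\beta=\theta$. ∎

### B.4 General alphabets and repeated tables

*Proof of Theorem B.1.* For $t\le w$, the window determines $q_t$ and (1) is immediate. Fix $t>w$, so that $L>w\ge1/\eta$. Put $\theta'=\theta\delta/(3L)$, and take $w_0$ and $K$ from Proposition B.5 with error $\theta'$. For large $C$, we have $w_0\le w/4$ and $K\le(nL/\theta\delta)^C$.

Generate the window as follows. Draw independent uniform words $a,a'\in\Sigma^w$, and at each position choose $a_i$ or $a_i'$ with a fair bit. Each position has two candidate maps, identified by their letter and their time modulo $P$. Call a position *free* if its two candidates are distinct and neither is a candidate at another position.

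There are at least $w/4$ free positions, except with probability $e^{-cw}\le\theta'$:

- If $P\ge w$, position $i$ is free exactly when $a_i\ne a_i'$. These events are independent, and each has probability at least $1/2$.
- If $k\ge64w$, reveal the $2w$ letters in order. Each repeats an earlier letter with conditional probability at most $1/32$. A Chernoff bound gives at most $w/4$ repeats, and each repeat accounts for at most two non-free positions.

Condition on such $a,a'$ and select $w_0$ free positions. Condition also on the bits at all other positions, and on all maps other than the selected candidates.

Absorb the fixed maps that follow a selected position into its two candidates. The results are still independently perturbed maps, with new base maps and target distributions. Absorb everything before the first selected position into the initial distribution. That distribution may depend on the selected maps, which Proposition B.5 permits.

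The conditional version of (1) therefore holds for all $h$ with error $\theta'$. The exception has joint probability at most $2\theta'$ over the perturbation, the words $a,a'$ and the unselected bits.

By Markov's inequality, with probability at least $1-\delta/L$ over the perturbation, the exceptional choices of words and bits have probability at most $2\theta'L/\delta$. Averaging over these choices gives (1) with error
$$\theta'+2\theta'L/\delta\le\theta.$$
A union bound over $t$ finishes the proof. ∎

## C Learning from final labels

**Theorem C.1** (Learning from final labels). *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$ and $w=\lceil C\eta^{-1}\log(knL/\varepsilon\delta)\rceil$. Suppose that $P\ge\min\{w,L\}$ or $k\ge64w$. The algorithm below uses $k^{O(w)}$ examples and operations. With probability at least $1-\delta$ over the perturbation, the following holds for every readout and label law. With probability at least $1-\delta$ over the examples, the output satisfies*
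$$\mathbb E_x\big(\widehat F(x)-F(x)\big)^2\le\varepsilon.$$

**Algorithm.** All inner products use the uniform distribution. The algorithm constructs spaces $W_t$ of functions of $x_{t+1},\ldots,x_L$. Each has dimension at most $n$ and comes with an orthonormal basis. Start with $W_L$ equal to the constants. For $t=L,\ldots,1$:

1. Let $W_t^+$ have the orthonormal basis $(\psi_j)$ consisting of the functions $\sqrt k\,\mathbf 1\{x_t=a\}\,\varphi$. Here $a$ ranges over $\Sigma$ and $\varphi$ over the basis of $W_t$.
2. Using $m$ fresh examples, form the empirical estimate $\widehat B_t$ of
$$B_t(z,j)=\mathbb E\big[y\,k^{|z|/2}\,\mathbf 1\{z_{t-1}=z\}\,\psi_j(x_t,\ldots,x_L)\big].$$
3. Let $W_{t-1}\subseteq W_t^+$ be spanned by the top $n$ right singular vectors of $\widehat B_t$. Keep all of them if there are fewer than $n$.

Finally, use $m$ fresh examples to estimate the coefficients of $F$ in the basis of $W_0$. Output the resulting function.

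*Proof of Theorem C.1.* Apply Theorem B.1 with $\theta=\varepsilon/(2knL)$, and assume that the program is $(w,K,\theta)$-visible. This event does not involve the readout.

Let $F_t$ be the orthogonal projection of $F$ onto the functions that lie in $W_t$ for each fixed prefix $x_1\cdots x_t$. These spaces shrink as $t$ decreases, and $F_L=F$. Hence
$$\|F-F_0\|^2=\sum_{t=1}^L\|F_t-F_{t-1}\|^2.$$

Fix $t$ and condition on $W_t$. Let $G_s(x_t,\ldots,x_L)$ be the final readout when $q_{t-1}=s$. For a unit vector $\chi\in W_t^+$, set $h_\chi(s)=\langle G_s,\chi\rangle\in[-1,1]$. Since the prefix and suffix are independent,
$$(B_t\chi)(z)=k^{-|z|/2}\,\mathbb E[h_\chi(q_{t-1})\mid z_{t-1}=z]. \tag{7}$$
In particular, $B_t$ has rank at most $n$.

Let $\Pi$ be the projection of $W_t^+$ onto the orthogonal complement of $W_{t-1}$. Sum (1) over an orthonormal basis of that complement. By (7),
$$\|F_t-F_{t-1}\|^2=\sum_\chi\mathbb E\,h_\chi(q_{t-1})^2\le K\|B_t\Pi\|_F^2+kn\theta.$$

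Truncating the singular value decomposition gives a best rank-$n$ approximation, so $\|\widehat B_t\Pi\|_F\le\|\widehat B_t-B_t\|_F$. It follows that
$$\|B_t\Pi\|_F\le2\|\widehat B_t-B_t\|_F.$$
Each variable averaged in Step 2 has second moment at most one. Therefore $\mathbb E\|\widehat B_t-B_t\|_F^2\le nk^{w+1}/m$.

The final coefficient estimates add expected squared error at most $n/m$. Altogether, $\|\widehat F-F\|^2$ is at most $\varepsilon/2$ plus a nonnegative variable of mean at most $5KLnk^{w+1}/m$. Take
$$m=\Big\lceil\frac{10KLnk^{w+1}}{\varepsilon\delta}\Big\rceil$$
and apply Markov's inequality.

Every basis function is evaluated by multiplying at most $L$ stored matrices, each of size at most $n\times n$. All costs are polynomial in $k^w$, $n$, $L$, $1/\varepsilon$ and $1/\delta$, and hence are $k^{O(w)}$. ∎

The algorithm uses its data only to estimate means of variables with second moment at most one. Truncating such a variable at level $\Lambda$ changes its mean by at most $1/\Lambda$. The algorithm therefore also runs with $k^{O(w)}$ statistical queries of tolerance $k^{-O(w)}$.

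## D The statistical-query lower bound

A statistical query is a function $\phi(x,y)\in[-1,1]$. The oracle returns its mean to within a tolerance $\tau$.

**Theorem D.1** (Optimality of the exponent). *Let $n=k=2$, $\eta\le1/2$, $\delta\le1/4$ and*
$$P=L=\Big\lfloor\frac{\log(1/(2\delta))}{8\eta}\Big\rfloor.$$
*Suppose that a learner makes $Q$ queries of tolerance $\tau$. Suppose also that, for every base program and every valid oracle, it has classification error at most $1/4$ with probability at least $1-\delta$ over the perturbation and its own coins. Then*
$$Q\tau^{-2}\ge2^{L-1}-4.$$

*Proof.* Every parity $\chi_S$ on $L$ bits has a width-two program with $4L$ entries. None of these is redrawn with probability $(1-\eta)^{4L}\ge e^{-8\eta L}\ge2\delta$. The learner must therefore succeed with probability at least $1/2$ on each unperturbed parity.

We finish with the argument of Blum et al. (1994). Write each query as $\phi_0(x)+y\phi_1(x)$, and answer $\mathbb E\phi_0$ whenever that answer is valid. By Parseval's identity, it is invalid for at most $\tau^{-2}$ parities. A fixed hypothesis has error at most $1/4$ for at most four parities.

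For each setting of its coins, the learner thus succeeds on at most $Q\tau^{-2}+4$ of the $2^L$ parities. Averaging over the coins proves the claim. ∎
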